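# TWO SLOTS OR ONE PER QUERY: THE COMPLEXITY OF FINITE-QUERY KV CACHE COMPILATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A key-value (KV) cache can always be compiled to $n$ synthetic slots that preserve the attention outputs of $n$ distinct queries. We show that no efficient compiler can guarantee a fixed percentage less, even when two slots suffice. For every $\varepsilon>0$, it is NP-hard to distinguish a prefix with an exact two-slot replacement from one that needs $(1-\varepsilon)n$ slots. The gap survives approximation. For every power of two $s\ge2$, it is NP-hard to distinguish $s$ exact slots from a requirement of $(1-1/s-\varepsilon)n$ slots at constant error. These results allow arbitrary real keys, values, and biases. They also exclude short capacity certificates unless NP = coNP. Matching attention mass has a gap of $3$ against $n^{1-\varepsilon}$. Linearly independent queries behave differently: a greedy compiler comes within a factor of two of the minimum and certifies that it has done so. Improving this factor is at least as hard as improving it for vertex cover.

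## 1 INTRODUCTION

Query-aware compaction replaces a long prefix by a few synthetic keys and values fitted to reference queries (Eyuboglu et al., 2025; Zweiger et al., 2026). When a fit fails, either the budget was too small or the optimizer missed a solution. Anonymous (2026) formulated *finite-query cache compilation* to tell these cases apart. Its central quantity is the minimum number $m^\star$ of shared slots that preserve $n$ protected attention outputs. We ask how closely an efficient algorithm can reach this minimum, and how closely a short proof can certify it.

The known answer is conditional. Anonymous (2026) expresses the score-relaxed count through one ray per query and evaluates it under a rank condition. The same work builds an $n$-slot prefix when the queries are linearly independent, and leaves the whole-prefix minimum open. Independence limits $n$ to the key dimension, whereas practical compaction uses up to 50,000 reference queries per head (Zweiger et al., 2026).

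We first remove the ray-rank condition. For independent queries, a greedy pass over the rays returns a proof that $k$ slots are necessary and a cache with at most $2k$ slots. The count $m^\star$ contains the vertex cover number as a special case, which explains the factor of two.

Our main result shows that dependent queries allow essentially the largest possible gap. We construct an $n$-slot prefix and a causal trace of $n$ queries such that either two slots are exact or almost all $n$ are needed, and deciding which is NP-hard. The proof uses the tokens appended after the prefix. Their share of attention depends on the total mass of the replacement. That mass is a positive sum of exponentials, so a few measurements of it constrain every key. A cache with the wrong mass can repair its outputs through its values, but we show that the repair costs about one slot per query.

- We prove an NP-hardness gap of $2$ against $(1-\varepsilon)n$ for exact compilation, and of a constant against $(1-\varepsilon)n$ at constant error.
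- We prove gaps of order $n^{1-\varepsilon}$ for attention-mass matching and for exact compilation with two-dimensional keys.
- We give a certified factor-two compiler for independent queries, a matching reduction, and a rank test that determines the whole-prefix minimum.

## 2 Related work

Earlier NP-hardness results concern eviction. Geh et al. (2026) and Shi & Gu (2026) reduce PARTITION to choosing original entries that preserve an output. Those instances have a single distinct query, for which one synthetic slot is exact. Coreset and minimax analyses bound the size of a good summary (Liberty et al., 2026; Haverbeck et al., 2026). Our question is whether a very small summary can be found when it exists.

Existing capacity certificates use rank. Anonymous (2026) uses an augmented ray matrix, and Usami et al. (2026) use the affine rank of the outputs. Our greedy certificate is the analogue for rays of a maximal matching, in the spirit of the independent lines of Lovász (1980).

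Hardness of fitting small models has a long history (Blum & Rivest, 1992; Pitt & Warmuth, 1993; Goel et al., 2021), and our reduction borrows three established tools. The subspace encoding of Smooth Label Cover and its decoding argument follow Guruswami et al. (2012) and Briët et al. (2017). Locating a measure with a nonnegative test function is classical in moment theory (Karlin & Studden, 1966). Counting sign patterns goes back to Warren (1968). The new steps are a moment test that tolerates almost all measurements being wrong and the conversion of mass errors into slots.

Table 1: Guarantees for one head and $n$ protected queries.

| Setting | Result | Source |
|---|---|---|
| Subset of original entries | NP-hard | Geh et al. (2026); Shi & Gu (2026) |
| Independent queries, full ray rank | exact count | Anonymous (2026) |
| Independent queries | certified factor $2$ | Theorem 2 |
| Arbitrary queries, exact outputs | $2$ vs. $(1-\varepsilon)n$ is NP-hard | Theorem 4 |
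| Arbitrary queries, constant error | $s$ vs. $(1-1/s-\varepsilon)n$ is NP-hard | Theorem 4 |
| Attention mass, constant error | $3$ vs. $n^{1-\varepsilon}$ is NP-hard | Theorem 6 |

## 3 Certificates for finite query sets

### 3.1 Setting and baseline count

We consider one attention head with queries in $\mathbb R^{d_k}$ and values in $\mathbb R^{d_v}$. Weights are written in base two, which only rescales the keys. Each protected query $q_r$ sees the whole prefix and an unchanged complement. The complement has unnormalized mass $B_r\ge0$ and normalized output $w_r$, with $w_r=0$ if it is empty. Replacing the prefix by $m\ge1$ slots $(\mathbf k_j,c_j)$ gives

$$y_{rj}=2^{q_r\cdot\mathbf k_j},\qquad Y_r=\sum_jy_{rj},\qquad A_r=\sum_jy_{rj}c_j,\qquad O'_r=\frac{A_r+B_rw_r}{Y_r+B_r}.\tag{1}$$

Let $O_r$ be the original output. We write $m^\star$ for the least $m$ with $O'_r=O_r$ for all $r$. We write $m_\eta$ for the least $m$ with *error* $\big(\frac1n\sum_r\|O'_r-O_r\|^2\big)^{1/2}$ at most $\eta$.

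An instance is *causal* if the complement of query $r$ consists of appended tokens $1,\dots,r$. This is the whole-prefix problem with one query head. An instance is *normalized* if all original and appended values have norm at most one.

An input lists its vectors and its attention weights. Queries, values, and weights are rational, and key coordinates are base-two logarithms of rationals. Our algorithms output keys as rational combinations of such logarithms. All lower bounds hold against arbitrary real replacements.

**Proposition 1 (One slot per query).** *If the queries are distinct, then $n$ slots can produce any prescribed outputs. In particular, $m^\star\le n$.*

Choose $u$ so that the numbers $u\cdot q_r$ are distinct, and put $\mathbf k_j=(j-1)u$. Then $(y_{rj})$ is an invertible Vandermonde matrix, and Equation 1 is a linear system for the values.

### 3.2 From rays to a factor-two certificate

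The ratio identity of Anonymous (2026) says that query $r$ is preserved exactly when $A_r/Y_r=O_r+D_r/Y_r$, where $D_r=B_r(O_r-w_r)$. The affine hull of the replacement values must therefore meet every ray

$$\mathcal L_r=\{O_r+\tau D_r:\tau>0\}.$$

Call $r_1,\dots,r_k$ a *ray chain* if each $\mathcal L_{r_i}$ misses the affine hull of the preceding rays. Points chosen from the rays of a chain are affinely independent. A chain thus proves $m^\star\ge k$ for any queries.

**Theorem 2 (Independent queries).** *Suppose that the queries are linearly independent.*

1. *A ray chain of some length $k$ and an exact cache with at most $2k$ slots can be found in polynomial time.*
2. *Suppose that the instance is normalized and that some $m$-slot cache has $\max_r\|O'_r-O_r\|\le\eta$, where $0<\eta\le1$ is a given rational. Then a cache with at most $1+2m\log_2(11/\eta^2)$ slots and maximum error at most $3\eta$ can be found in polynomial time.*
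3. *Every graph with an edge reduces in polynomial time to a causal instance with independent queries whose count $m^\star$ is its vertex cover number.*

The algorithm extends a chain until its affine hull meets every ray, and each step adds at most two dimensions. By part 3, a factor $2-\varepsilon$ is hard under the Unique Games Conjecture (Khot & Regev, 2008). It is NP-hard by the vertex cover theorem in the preprint of OpenAI (2026). Appendix B.1 gives the proofs.

**Corollary 3 (Whole-prefix minimum).** *Protect $T$ positions with $g$ query heads each, and let the $n=Tg$ queries be distinct. Suppose that the vectors $(O_r,1)$ are linearly independent modulo the span of the vectors $(v,1)$, where $v$ ranges over the $T$ appended values. Then $m^\star=Tg$.*

For $x=O_r+\tau D_r$, the vector $(x,1)$ equals $(1+\tau B_r)(O_r,1)$ modulo that span. Any selection of ray points is therefore affinely independent, and Proposition 1 gives equality. This test needs at most $n+T$ dimensions. It avoids the obstruction in Proposition 10 of Anonymous (2026), which applies to a test of rank $2n$.

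## 4 The slot gap for dependent queries

Without independence, the baseline in Proposition 1 is essentially all that can be guaranteed.

**Theorem 4 (Slot gap).** *Fix a power of two $s\ge2$ and $\varepsilon>0$. There is $\eta>0$ such that the following cases are NP-hard to distinguish:*

- *YES: $m^\star\le s$.*
- *NO: $m^\star\ge(1-\varepsilon)n$ and $m_\eta\ge(1-1/s-\varepsilon)n$.*

*The instances are causal and normalized, with $n$ distinct queries, an $n$-slot prefix, and $d_k\le n^\varepsilon$. The NO bounds also hold for slots with biases. Under randomized reductions, one may further require $d_v\le n^\varepsilon$.*

The reduction starts from linear forms $\ell_i$. Either some vector $x$ makes all of them equal to $\pm1$, or no vector brings more than a small fraction close to $\pm1$. In the first case, the two keys $\pm x$ give the query $t\ell_i$ mass $2^t+2^{-t}$. This target can be written down without knowing $x$. In the second case, a cache of any size misses most targets.

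We give the complement mass one and prescribe $O_r=w_r/(1+\mu_r)$, where $\mu_r$ is the target mass. Then

$$O'_r-O_r=\frac{A_r}{1+Y_r}+\Delta_rw_r,\qquad \Delta_r=\frac1{1+Y_r}-\frac1{1+\mu_r}.\tag{2}$$

The first term lies in the span of the $m$ replacement values. If the $w_r$ are orthogonal, every wrong mass demands another dimension. Appendices B.2 to B.6 give the complete proof.

**Corollary 5 (Limits of compilers and certificates).** *Fix $\varepsilon>0$.*

1. *Unless P = NP, no polynomial-time algorithm that always returns an exact cache uses fewer than $(1-\varepsilon)n$ slots whenever $m^\star\le2$.*
2. *There are constants $s$ and $\eta>0$ with the following property. Unless P = NP, no polynomial-time algorithm reaches error $\eta$ with fewer than $(1-\varepsilon)n$ slots on every normalized instance with $m^\star\le s$.*
3. *Unless NP = coNP, no sound system of polynomial-size, efficiently checkable certificates proves $m^\star>2$ on every instance with $m^\star\ge(1-\varepsilon)n$.*

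In part 1, the output size decides the gap problem. For part 2, take $s\ge2/\varepsilon$, apply Theorem 4 with $\varepsilon/2$, and halve its $\eta$. Evaluating the returned cache to constant precision then decides the problem. In part 3, the certificates would witness the NO instances of an NP-hard problem.

## 5 Attention mass and fixed head dimension

The small cache in Theorem 4 preserves outputs but changes the prefix mass. Attention Matching (Zweiger et al., 2026) and the whole-prefix compiler of Anonymous (2026) also target the original mass $Z_r$. That task is hard by itself, with no complement.

**Theorem 6 (Mass gap).** *There is $\eta>0$ such that, for every $\varepsilon>0$, the following cases are NP-hard to distinguish for prefixes with zero values and $d_k\le n^\varepsilon$:*

- *YES: three slots give $Y_r=Z_r$ for all $r$.*
- *NO: every cache with at most $n^{1-\varepsilon}$ slots, with or without biases, has $|Y_r/Z_r-1|>\eta$ on more than $n/320$ queries, counted with multiplicity.*

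Groups of queries alternate between two tests. Each test is easy to pass, but a key that passes both solves the hard instance. Otherwise the cache must switch keys between groups, and a zero count limits the number of switches. Appendix B.7 gives the proof.

For standard slots without biases, exact compilation is hard even in very small heads.

**Theorem 7 (Two key dimensions).** *For every $\varepsilon>0$, it is NP-hard to distinguish $m^\star\le n^\varepsilon$ from $m^\star\ge(1/3-\varepsilon)n$ on causal instances with $d_k=2$ and $d_v=1$.*

Queries on three lines determine three projections of the keys of any small exact cache. Reassembling the keys is a numerical matching problem. Appendix B.8 gives the reduction.

## 6 Discussion

The meaning of a failed fit depends on the queries. For independent queries, a ray chain determines the necessary budget within a factor of two. For dependent queries, an efficient method can fail at $0.99n$ slots although two are enough. Useful certificates beyond the key dimension must therefore rely on further structure in model activations.

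These are worst-case results, and we report no experiments. The constants $\eta$ are small, and the hard prefixes have logits of polynomial size. Repeating each query in $g$ heads transfers Theorem 4 to grouped query attention with $T$ in place of $n$. We do not prove the gap with $Tg$ in that setting. The proof also uses the appended tokens, so the corresponding gap for outputs alone with an empty complement remains open.

## 7 Conclusion

Finite-query capacity can be approximated and certified within a factor of two for independent queries. For general queries, one slot per query is asymptotically the best guarantee available to an efficient exact compiler unless P = NP.

## REFERENCES

Anonymous. Exact finite-query KV cache compilation. Submission to ICLR 2027, 2026.

A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 1992.

J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017. arXiv:1412.4413.

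P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 1945.

S. Eyuboglu et al. Cartridges: Lightweight and general-purpose long context representations via self-study. arXiv:2506.06266, 2025.

M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

R. Geh, A. Chen, D. Israel, A. Grover, and G. Van den Broeck. A probabilistic interpretation of KV cache eviction. arXiv:2608.28293, 2026.

S. Goel, A. Klivans, P. Manurangsi, and D. Reichman. Tight hardness results for training depth-2 ReLU networks. *ITCS*, 2021.

V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *SODA*, 2012.

L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, and M. Pavone. The risk of KV cache compression. arXiv:2607.01520, 2026.

A. Kalai, A. Moitra, and G. Valiant. Efficiently learning mixtures of two Gaussians. *STOC*, 2010.

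S. Karlin and W. Studden. *Tchebycheff Systems*. Interscience, 1966.

S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *JCSS*, 2008.

E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

L. Lovász. Selecting independent lines from a family of lines in a space. *Acta Scientiarum Mathematicarum*, 1980.

OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, 2026.

L. Pitt and M. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *JACM*, 1993.

R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences*, 1993.

J. Shi and J. Gu. Trust the mass: Forced weights in KV-cache eviction. arXiv:2608.25230, 2026.

H. Usami, K. Hara, A. Tsuboi, and N. Matsuda. Exact fusion of softmax attention heads can require exponentially many atoms. arXiv:2611.02943, 2026.

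H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.

A. Zweiger, X. Fu, H. Guo, and Y. Kim. Fast KV compaction via attention matching. arXiv:2602.16284, 2026.

## A Appendix map

Appendix B.1 proves Theorem 2. Appendices B.2 to B.6 prove Theorem 4, and Appendices B.7 and B.8 prove Theorems 6 and 7.

We repeatedly use Descartes' rule for real exponential sums. A nonzero sum has at most as many real zeros, counted with multiplicity, as there are sign changes among its coefficients ordered by exponent. In particular, a sum with $l$ terms has at most $l-1$ zeros. Standard basis vectors are written $\mathbf e_i$.

## B Complete proofs

### B.1 Independent queries

We use the realization step of Anonymous (2026). Suppose that points $x_r$ lie in an affine subspace $U$ and that masses $Y_r>0$ are given. Take a simplex in $U$ whose relative interior contains every $x_r$, and use its vertices as values. Let $\alpha_{rj}>0$ be the barycentric coordinates. Independence of the queries lets us solve $q_r\cdot\mathbf k_j=\log_2(Y_r\alpha_{rj})$. The resulting $\dim U+1$ slots have mass $Y_r$ and numerator $Y_rx_r$.

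*Proof of Theorem 2, part 1.* Start with $U=\varnothing$. While some ray misses $U$, append it to the chain and replace $U$ by the affine hull of $U$ and that ray. After $k\le n$ steps, $U$ meets every ray and $\dim U\le2k-1$. Choose rational points $x_r=O_r+\tau_rD_r\in U$ and realize them with $Y_r=1/\tau_r$. The ratio identity gives exactness. Each $U$ is spanned by points $O_r$ and $O_r+D_r$, so all computations have polynomial bit length. □

*Proof of part 2.* Let $S_r=\{O_r-\beta w_r:0\le\beta\le1\}$ and start with $U=\{0\}$. While some $S_r$ is farther than $2\eta$ from $U$, add $O_r$ and $w_r$ to the linear space $U$. Suppose this takes $k$ steps.

If $B_r>0$, choose a rational $\beta_r\in(0,1)$ with $O_r-\beta_rw_r$ within $3\eta$ of $U$, and set $Y_r=B_r(1-\beta_r)/\beta_r$. If $B_r=0$, set $\beta_r=0$ and $Y_r=1$. Let $(1-\beta_r)x_r$ be the projection of $O_r-\beta_rw_r$ onto $U$. Realization gives at most $2k+1$ slots with maximum error at most $3\eta$.

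It remains to bound $k$, and we may assume $k>m$. By Equation 1, each $S_r$ contains a point within $\eta$ of the span of the values of the $m$-slot cache. Take these points for the $k$ selected indices. They have norm at most two, and each is farther than $2\eta$ from the span of its predecessors. Their Gram matrix therefore has determinant greater than $(2\eta)^{2k}$ and trace at most $4k$. Its smallest $k-m$ eigenvalues sum to at most $k\eta^2$. The AM-GM inequality gives

$$(2\eta)^{2k}<\Big(\frac{4k}m\Big)^m\Big(\frac{k\eta^2}{k-m}\Big)^{k-m}\le\Big(\frac{4ek}m\Big)^m\eta^{2(k-m)}.$$

Using $k/m\le2^{k/m}$, we obtain $2^{k/m}<11/\eta^2$. □

*Proof of part 3.* For the $r$-th edge $\{a,b\}$, put $q_r=\mathbf e_r$, $w_r=3\mathbf e_a-2\mathbf e_b$, and $O_r=2\mathbf e_a-\mathbf e_b$. Appended tokens with zero keys and values $rw_r-(r-1)w_{r-1}$ realize these $w_r$. Proposition 1 with $u=(1,\dots,n)$ supplies the prefix.

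The ray $\mathcal L_r$ contains $\mathbf e_a$ and $\mathbf e_b$, so a vertex cover of size $m$ gives $m$ slots by realization. Conversely, the values of an exact $m$-slot cache span a space containing a nonzero vector supported on each edge. The first nonzero coordinate of such a vector is a pivot of an echelon basis of that space. The pivots form a vertex cover of size at most $m$. □

### B.2 A hard system of linear forms

Given $\theta>0$, call a real number *near* if it is within $\theta$ of $\{-1,1\}$.

**Lemma 8.** *For every $\rho\in(0,1)$ there is $\theta\in(0,1/2)$ such that, given rational linear forms $\ell_1,\dots,\ell_h$ on $\mathbb R^\nu$ with $\nu\le h$, the following cases are NP-hard to distinguish:*

- *YES: some $x$ has $\ell_i(x)\in\{-1,1\}$ for all $i$.*
- *NO: for every $x$, at most $\rho h$ of the numbers $\ell_i(x)$ are near.*

*Proof.* We use Smooth Label Cover (Guruswami et al., 2012; Theorem 2.1 in the arXiv version of Briët et al., 2017). For all $\zeta,\gamma>0$ there is a constant $R$ for which the following problem is NP-hard. The input is a regular graph $(V,E)$ with a map $\pi_{ev}$ on $[R]$ for each edge $e$ and endpoint $v$. A labeling satisfies $e=uv$ if its two labels have the same image. One must distinguish a labeling that satisfies all edges from the case in which every labeling satisfies less than a $\zeta$ fraction. The instances have two properties:

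- Two distinct labels at $v$ have the same image on at most a $\gamma$ fraction of the edges at $v$.
- Any $\alpha|V|$ vertices induce at least $\alpha^2|E|/2$ edges.

Set $J=16/\rho^2$, $\gamma=\rho^2/(32J)$, $\zeta=\rho^2/(16J^2)$, and $\theta=1/(5R^2)$. Let $X\subseteq\mathbb R^{V\times[R]}$ be defined by

$$\sum_{a:\pi_{eu}(a)=b}x_u(a)=\sum_{a:\pi_{ev}(a)=b}x_v(a)\qquad\text{for all }e=uv\text{ and }b.\tag{3}$$

Let $\Pi$ be the orthogonal projection onto $X$, which is rational and computable in polynomial time. The forms are $x\mapsto\sum_af(a)(\Pi x)_u(a)$, for $u\in V$ and $f\in\{\pm1\}^R$. The indicator vector of a satisfying labeling lies in $X$ and makes every form $\pm1$.

Now suppose that $x\in X$ makes more than a $\rho$ fraction of the forms near. Let $V'$ contain the vertices at which more than a $\rho/2$ fraction are near, so that $|V'|\ge\rho|V|/2$. For $u\in V'$, put $S_u=\{a:|x_u(a)|>\theta\}$. Since $\|x_u\|_1\ge1/2$, some $a_u\in S_u$ has $|x_u(a_u)|\ge1/(2R)$.

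By Erdős (1945), a random signed sum with $l$ coefficients of magnitude greater than $\theta$ lies in a given interval of length $2\theta$ with probability at most $l^{-1/2}$. Hence $\rho/2<2|S_u|^{-1/2}$, which gives $|S_u|<J$.

The set $V'$ induces at least $\rho^2|E|/8$ edges. Discard an edge if, at either endpoint $u$, the label $a_u$ shares its image with another member of $S_u$. This removes at most $2J\gamma|E|=\rho^2|E|/16$ edges. On a remaining edge, the left side of Equation 3 at $b=\pi_{eu}(a_u)$ has magnitude at least $1/(2R)-R\theta>R\theta$. Some label in $S_v$ therefore has image $b$. Independent uniform labels from the sets $S_u$ satisfy an expected fraction at least $\rho^2/(16J^2)=\zeta$ of the edges. The instance is thus not a NO instance. □

Repeating every form equally often lets us assume that $h$ exceeds any given constant.

### B.3 The moment test

Write $s=2^k$ and assume $\varepsilon<1/8$. We prove Theorem 4 with $7\varepsilon$ in place of $\varepsilon$. Put

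$$M=\lceil2k/\varepsilon\rceil,\qquad I=\{\pm1,\dots,\pm M\},\qquad\rho=\frac{\varepsilon}{2k(2M)^{2k}},$$

and take the forms of Lemma 8. A *test* is a pair $\tau=(i,t)\in[h]^k\times I^k$, so there are $H=(2Mh)^k$ tests. For $x=(x^1,\dots,x^k)\in\mathbb R^{k\nu}$, define

$$\lambda_\tau(x)=\sum_{a=1}^kt_a\ell_{i_a}(x^a),\qquad\mu_\tau=\prod_{a=1}^k\big(2^{t_a}+2^{-t_a}\big).$$

The targets satisfy $2\le\mu_\tau\le2^{k(M+1)}$. Through Appendix B.6, constants depend only on $k$ and $\varepsilon$.

**Lemma 9.** *There is a constant $\delta>0$ such that the following holds in the NO case. Take any nonempty finite family of points $x_j$ and weights $\omega_j>0$, and put $F_\tau=\sum_j\omega_j2^{\lambda_\tau(x_j)}$.*

*(a) At most $2\varepsilon H$ tests have $F_\tau=\mu_\tau$.*

*(b) At most $(1/s+2\varepsilon)H$ tests have $|F_\tau-\mu_\tau|\le\delta$.*

*Proof.* For each five-element set $S\subseteq I$, choose a nonzero function $\varphi_S(u)=\sum_{l\in S}\alpha_l2^{lu}$ with double zeros at $\pm1$. It exists because these are four linear conditions. By Descartes' rule, all five coefficients are nonzero, the two zeros have order exactly two, and there are no others. We may therefore take $\varphi_S\ge0$.

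The ratio $\varphi_S(u)/\sum_{l\in S}2^{lu}$ has positive limits at $\pm\infty$ and vanishes only at $\pm1$. After rescaling, $\varphi_S(u)\ge2^{lu}$ for every $l\in S$ and every $u$ that is not near. Let $C$ be the maximum of $\sum_l|\alpha_l|$ over all $S$.

Call a test *good* if $|F_\tau-\mu_\tau|\le\delta$. Call a good test *anchored* if, for each $a$, at least five of the $2M$ tests obtained by varying $t_a$ are good. At most $4kH/(2M)\le\varepsilon H$ good tests are not anchored.

Let $(i,t)$ be anchored, and write $u_j=(\ell_{i_a}(x_j^a))_{a\le k}$. Fix $a$ and choose a set $S\ni t_a$ of five good values of that coordinate. Combine the five tests with the coefficients of $\varphi_S$. Their targets cancel because $\varphi_S(\pm1)=0$. Therefore

$$\sum_{j:\,u_{ja}\text{ not near}}\omega_j2^{t\cdot u_j}\le\sum_j\omega_j\varphi_S(u_{ja})\,2^{\sum_{b\ne a}t_bu_{jb}}\le C\delta.\tag{4}$$

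For (a), apply these definitions with $\delta=0$. Equation 4 shows that every anchored test has $\ell_{i_1}(x_1^1)$ near. At most $\rho H\le\varepsilon H$ tests have this property.

For (b), choose $\delta>0$ with $(1+kC)\delta\le1$ and $2C\delta\le2^{-4kM}$. Suppose that $(i,t)$ and $(i,t')$ are anchored and $t_a>0>t'_a$. Let $p$ be the point of the segment $[t,t']$ with $p_a=0$, and put $\tilde\omega_j=\omega_j2^{p\cdot u_j}$. These weights do not depend on $i_a$.

We compare their near and non-near parts. Since $2^{p\cdot u}\le2^{t\cdot u}+2^{t'\cdot u}$, the indices $j$ with $u_{ja}$ not near have total $\tilde\omega$-weight at most $2C\delta$. By Equation 4, the indices with all coordinates near contribute at least $2-\delta-kC\delta\ge1$ to $F_{(i,t)}$. Their coordinates have magnitude at most two, so their total $\tilde\omega$-weight is at least $2^{-4kM}$. Thus $\ell_{i_a}(x_j^a)$ is near on at least half of the $\tilde\omega$-weight.

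Each $x_j^a$ makes at most $\rho h$ forms near. For fixed $t,t',a$, and $(i_b)_{b\ne a}$, averaging over $j$ shows that at most $2\rho h$ values of $i_a$ can have both tests anchored. So at most a fraction $2\rho k(2M)^{2k}=\varepsilon$ of the tuples $i$ have anchored tests in two different orthants. For every other tuple, at most a $1/s$ fraction of its tests are anchored. Adding the good tests that are not anchored proves (b). □

### B.4 The causal instance

Let $n=H^c$ for a fixed integer $c>1/\varepsilon$. Assign tests $\tau(r)$ cyclically to the positions $r=1,\dots,n$, and write $\mu_r=\mu_{\tau(r)}$. Identify a form with its coefficient vector and set

$$q_r=(\lambda_{\tau(r)},\,r,\,1).$$

These queries are distinct, and $d_k=k\nu+2\le H\le n^\varepsilon$. The last coordinate absorbs any slot bias.

Appendix B.6 chooses rational vectors $w_r$ of norm at most $1/3$. Appended token $r$ has key $(0,-1,\max(r-1,1))$. Its value is $w_1$ for $r=1$ and $2w_r-w_{r-1}$ otherwise. At position one, the first token has weight one. At each later position, the earlier weights halve and the new token has weight $1/2$. The complement therefore has mass one and output $w_r$.

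We now build a prefix with outputs $O_r=w_r/(1+\mu_r)$. Let $\Lambda=\lceil\log_2(10n)\rceil$, and give slot $j\in[n]$ the key $\Lambda(0,2j,1-j^2)$. Its score at position $r$ is $\Lambda(1+r^2-(r-j)^2)$. Slot $r$ therefore receives attention probability at least $9/10$ from query $r$.

Let $P$ be the matrix of prefix probabilities, and let $\beta_r\le1/10$ be the complement probability. The matrix $P$ is within $1/5$ of the identity in the maximum row-sum norm. Hence the system $\sum_jP_{rj}v_j=O_r-\beta_rw_r$ has a rational solution with

$$\max_j\|v_j\|\le\tfrac54\big(\tfrac19+\tfrac1{30}\big)<1.$$

The instance is normalized and has polynomial bit length.

In the YES case, let $x$ make every form $\pm1$. Take the $s$ keys $(\pm x,\dots,\pm x,0,0)$ with zero values. They give $Y_r=\mu_r$ and $A_r=0$, so Equation 2 shows that $m^\star\le s$.

### B.5 The position coordinate cannot correct the mass

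**Lemma 10.** *In the NO case, every cache, of any size, has $\Delta_r\ne0$ at no fewer than $(1-3\varepsilon)n$ positions. It also has $|\Delta_r|\ge\sigma_0$ at no fewer than $(1-1/s-6\varepsilon)n$ positions, for a constant $\sigma_0>0$.*

*Proof.* Write the keys as $(x_j,\gamma_j,\gamma'_j)$, and define

$$F_\tau(z)=\sum_j2^{\gamma_jz+\gamma'_j}\,2^{\lambda_\tau(x_j)}.$$

Each $F_\tau$ is convex and analytic, and $Y_r=F_{\tau(r)}(r)$. Lemma 9 applies at every real $z$. We may assume $2H\le\varepsilon n$.

If $F_\tau=\mu_\tau$ at three positions, then convexity makes $F_\tau$ constant on an interval, and analyticity makes it constant everywhere. Lemma 9(a) allows at most $2\varepsilon H$ such tests. Every other test is exact at no more than two positions. At most $2\varepsilon n+2H\le3\varepsilon n$ positions therefore have $\Delta_r=0$.

For the second claim, put $\delta'=\varepsilon\delta/2$ and $l=\lceil\varepsilon n/H\rceil$. Let $r_1<\dots<r_{g_\tau}$ be the positions of test $\tau$ with $|Y_r-\mu_\tau|\le\delta'$. If $g_\tau>2l$, then $r_{l+1}$ is at distance at least $\varepsilon n$ from both $r_1$ and $r_{g_\tau}$.

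Convexity gives $F_\tau\le\mu_\tau+\delta'$ on $[r_1,r_{g_\tau}]$. For $z\ge r_{l+1}$ in this interval, write $r_{l+1}=\alpha z+(1-\alpha)r_1$ with $\alpha\ge\varepsilon$. Then

$$\mu_\tau-\delta'\le\alpha F_\tau(z)+(1-\alpha)(\mu_\tau+\delta'),$$

so $F_\tau(z)\ge\mu_\tau-\delta$. The case $z\le r_{l+1}$ is symmetric.

For every test, the set of $z\in[0,n]$ with $|F_\tau(z)-\mu_\tau|\le\delta$ thus has measure at least $(g_\tau-2l)H$. Integrating Lemma 9(b) over $z$ gives

$$\sum_\tau g_\tau\le(1/s+2\varepsilon)n+2lH\le(1/s+6\varepsilon)n.$$

At every other position, $|Y_r-\mu_r|>\delta'$. Since the targets are bounded by a constant, $|\Delta_r|$ is at least a positive constant there. □

### B.6 Mass errors cost slots

**Lemma 11.** *The vectors $w_r$ can be chosen so that the following holds for a constant $c_0>0$ and every $\sigma>0$. If an $m$-slot cache has $|\Delta_r|\ge\sigma$ on a set $E$ with $|E|\ge m+\varepsilon n$, then its error is at least $c_0\sigma$. There is a deterministic choice with $d_v=n$. A random choice with $d_v=O(H)$ succeeds with probability at least $1-2^{-n}$.*

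*Proof.* For the deterministic choice, take $w_r=\mathbf e_r/3$. On the rows in $E$, Equation 2 is the sum of a matrix of rank at most $m$ and a matrix with $|E|$ singular values at least $\sigma/3$. By the Eckart–Young theorem, its squared Frobenius norm is at least $\varepsilon n\sigma^2/9$.

For the random choice, put $p=d_v=\lceil8cH/\varepsilon\rceil$, increased to the next perfect square, and let $N=np$. Let $W$ be an $n\times p$ matrix with independent uniform entries in $[K]$, where $K$ is a large constant. Set $w_r=W_r/(3K\sqrt p)$.

Write $r-1$ in base $H$. Its lowest digit determines $\tau(r)$, and the position term of a score is additive over the digits. Hence $y_{rj}$ is a product of $c$ factors, each depending only on $j$ and one digit. Treat these factors, the value coordinates, and additional scalars $z_r$ as free variables. The expressions

$$X_{ra}=z_r\sum_jy_{rj}c_{ja}$$

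are polynomials of degree $c+2$ in $v=n+m(cH+p)$ variables. They do not depend on $W$. Since $m\le(1-\varepsilon)n$, we have $v\le mp+\varepsilon N/4\le N$.

A family of $N'\ge v$ real polynomials of degree at most $d$ in $v$ variables has at most $(C_1dN'/v)^v$ sign vectors, for an absolute constant $C_1$ (Warren, 1968; Pollack & Roy, 1993). Round each $X_{ra}$ to the nearest element of $[K]$, with ties rounded down. The result is determined by the signs of the $KN$ polynomials $X_{ra}-l-\frac12$, where $l\in[K]$. There are thus at most $C_2^NK^v$ rounded matrices, where $C_2$ depends only on $c$.

Fix $m$, $E$, and one rounded matrix. The probability that $W$ agrees with it in all but $\varepsilon N/4$ entries of the rows $E$ is at most $2^NK^{-mp-3\varepsilon N/4}$. A union bound over all these choices gives

$$n2^n(2C_2)^NK^{-\varepsilon N/2}\le2^{-n}$$

when $K$ is large enough. Suppose that no such agreement occurs.

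Given a cache, set $z_r=-3K\sqrt p/((1+Y_r)\Delta_r)$ for $r\in E$. Coordinate $a$ of Equation 2 becomes

$$\frac{\Delta_r(W_{ra}-X_{ra})}{3K\sqrt p}.$$

At least $\varepsilon N/4$ of these entries have $|W_{ra}-X_{ra}|\ge1/2$. The mean squared error is therefore at least $\varepsilon\sigma^2/(144K^2)$. □

*Proof of Theorem 4.* Appendix B.4 proves the YES case. In the NO case, apply Lemmas 10 and 11 with $\sigma$ equal to the smallest nonzero $|\Delta_r|$. Every cache with at most $(1-4\varepsilon)n$ slots has positive error. With $\sigma=\sigma_0$, every cache with at most $(1-1/s-7\varepsilon)n$ slots has error at least $c_0\sigma_0$. Take $\eta=c_0\sigma_0/2$. In the randomized version, $d_v=O(H)\le n^\varepsilon$ for large $h$. Replacing $\varepsilon$ by $\varepsilon/7$ completes the proof. □

### B.7 Attention mass

*Proof of Theorem 6.* Apply Lemma 8 with $\rho=1/2$. Let $\kappa\le1/16$ be a small positive rational constant, fixed below, and let $T$ be even. Group $z\in[T]$ contains the following queries in $\mathbb R^{\nu+h+3}$ for each $i\in[h]$.

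| Group | Query | Integers $t$ | Target mass |
|---|---|---|---|
| $z$ even | $(0,\,t\mathbf e_i,\,z,\,z^2,\,1)$ | $-2\le t\le2$ | $2^t+2^{-t}+\kappa4^t$ |
| $z$ odd | $(-t\ell_i,\,t\mathbf e_i,\,z,\,z^2,\,1)$ | $-1\le t\le1$ | $2+\kappa4^t$ |

Thus $n=4hT$, and all targets are below six. In the YES case, three keys attain the targets: $\pm(x,(\ell_i(x))_i,0,0,0)$ and $(0,2\cdot\mathbf 1,0,0,\log_2\kappa)$.

We must also construct a prefix with these masses without knowing $x$. The five even targets form an interior point of the cone generated by the curve $u\mapsto(2^{tu})_{|t|\le2}$. Otherwise, a supporting functional would give a nonzero, nonnegative five-term exponential sum with double zeros at $-1$, $1$, and $2$, contrary to Descartes' rule. The three odd targets are interior to the corresponding three-dimensional cone, by the same argument at $0$ and $2$.

An interior point lies in the interior of a cone generated by finitely many curve points. This remains true after slightly perturbing the generators or adding more. Hence there is a fixed finite set $\Gamma$, with $2^u$ rational for $u\in\Gamma$, on which the even and odd targets have strictly positive rational representing weights $\alpha_u$ and $\beta_u$.

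Let $G_{zz'}=2^{-\Lambda(z-z')^2}$. This matrix is within $4\cdot2^{-\Lambda}$ of the identity in the maximum row-sum norm. For each $u\in\Gamma$, solve for $\omega_u\in\mathbb Q^T$ such that $(G\omega_u)_z$ equals $\alpha_u$ for even $z$ and $\beta_u$ for odd $z$. The solutions are positive when $\Lambda$ is a large integer constant. The prefix with keys

$$\big(0,\ u\mathbf 1,\ 2\Lambda z',\ -\Lambda,\ \log_2\omega_{u,z'}-\Lambda z'^2\big),\qquad u\in\Gamma,\ z'\in[T],$$

has exactly the target masses.

Now consider the NO case and any $m$ keys $(x_j,\xi_j,a_j,b_j,b'_j)$. Let $f_j$ be the fraction of indices $i$ for which $\xi_{ji}$ is farther than $\theta/2$ from $\{\pm1\}$. Let $g_j$ be the fraction with $|\xi_{ji}-\ell_i(x_j)|>\theta/2$. Lemma 8 gives $f_j+g_j\ge1/2$. Put $\pi_j(z)=2^{a_jz+b_jz^2+b'_j}$.

Call a query *accurate* if its mass error is at most $\kappa$. Call a group *clean* if at most $h/20$ of its queries are inaccurate. In a clean even group, at least $19h/20$ indices $i$ have all five queries accurate. For each such index,

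$$\sum_j\pi_j(z)\ge2,\qquad\sum_j\pi_j(z)\big(2^{\xi_{ji}}+2^{-\xi_{ji}}-\tfrac52\big)^2=O(\kappa).$$

The second bound follows by expanding the square, which vanishes at $\pm1$. The square is bounded below outside the $\theta/2$-neighborhood of $\{\pm1\}$. For small $\kappa$, the keys outside this neighborhood carry at most $1/20$ of the $\pi(z)$-weight. The $\pi(z)$-weighted mean of $f_j$ is therefore at most $1/10$. In a clean odd group, the function $2^u+2^{-u}-2$ at $u=\xi_{ji}-\ell_i(x_j)$ gives the same bound for $g_j$.

Set $\chi_j=1$ if $f_j<1/4$, and $\chi_j=-1$ otherwise. By Markov's inequality,

$$\Phi(z)=\sum_j\chi_j\pi_j(z)$$

is positive at clean even groups and negative at clean odd groups. If at most $n/320$ queries are inaccurate, at most $T/4$ groups are not clean. Then $\Phi$ changes sign within at least $T/4$ of the disjoint intervals $[2l-1,2l]$.

Perturb the $b_j$ to be distinct without changing these signs, and multiply $\Phi$ by $2^{-bz^2}$ with $b>\max_jb_j$. The result is a nonzero linear combination of $m$ Gaussian densities with distinct variances. Such a combination has at most $2(m-1)$ zeros (Kalai et al., 2010). Hence $m>T/8=n/(32h)$.

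Taking $T$ to be twice a sufficiently large fixed power of $h$ gives $n/(32h)\ge n^{1-\varepsilon}$ and $d_k\le n^\varepsilon$. An inaccurate query has relative error greater than $\eta=\kappa/6$. □

### B.8 Two key dimensions

*Proof of Theorem 7.* Numerical Matching with Target Sums is NP-complete for integers written in unary (Garey & Johnson, 1979, problem SP17). Given three lists of $l$ positive integers, it asks whether the first two can be paired so that the sums form the third.

Use the queries $(t,0)$, $(0,t)$, and $(t,t)$ for $t\in[T]$, so that $n=3T$. Associate the three lists with these three lines. Set $\mu_r=\sum_a2^{ta}$, where $a$ runs through the list of the line containing $q_r$.

Appended keys are zero, so $B_r=r$. Choose appended values as in Appendix B.1 so that $w_r=1$ when $t\le2l+1$ and $w_r=0$ otherwise. Proposition 1 with $u=(1,T+1)$ gives a prefix with outputs $O_r=rw_r/(\mu_r+r)$. By Equation 1, a replacement is exact if and only if

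$$A_r=O_r(Y_r-\mu_r)\qquad\text{for all }r.$$

A valid pairing gives $l$ exact slots, using the pairs as keys and zero values.

Conversely, take an exact cache with $m\le T-2l-1$. On each line, the numerator $A$ is a sum of at most $m$ exponentials in $t$ and has at least $m$ zeros. It therefore vanishes identically, and $Y-\mu$ vanishes at the remaining $2l+1$ points. After collecting equal exponents, $Y-\mu$ has at most $l$ negative coefficients and hence at most $2l$ sign changes. It also vanishes identically.

The first coordinates, second coordinates, and coordinate sums of the keys thus equal the three lists as multisets. This is a valid pairing. A NO instance consequently has $m^\star\ge T-2l$. Taking $T$ to be a sufficiently large polynomial in $l$ proves the theorem. □
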